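# Exact asymptotics of the duality gap of augmented Lagrangians in constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the duality gap of an augmented Lagrangian as the penalty parameter $c$ tends to infinity. The problems are inequality constrained, with data bounded below, and the kernels include the quadratic, exponential and modified barrier ones. Suppose that the perturbation function is directionally differentiable, as it is for semialgebraic data, and that the Mangasarian–Fromovitz condition holds at one global minimizer. Then $c$ times the gap has a limit, and whether this limit is zero, positive or infinite does not depend on the kernel. Under level boundedness and regularity conditions at all minimizers, the limit is the radius of the smallest divergence ball that meets certain sets of Lagrange multipliers. For nondegenerate problems whose minimizers share a multiplier, we identify a regime of order $c^{-2}$ and an exponentially small regime. For the quadratic kernel we also average the gap over the right-hand side. Without continuity or any constraint qualification, $\sqrt c$ times the mean gap tends to an explicit integral of the jumps of the optimal value. If the perturbation function is semiconcave, $c^2$ times the mean gap tends to an explicit integral of the cubed jumps of the multiplier.

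**Keywords** Augmented Lagrangian function · Duality gap · Global optimization · Perturbation function · Saddle point · Chebyshev radius

## 1 Introduction

This paper concerns the duality gap of the global optimization problem

$$(P)\qquad \min f(x)\quad\text{s.t. } g_i(x)\le 0,\ i=1,\dots,m,\quad x\in\mathbb R^n .$$

We assume that $(P)$ is feasible, and write $f^*$ for its value and $X^*$ for its solution set. A kernel $P(s,t)$ defines an augmented Lagrangian, a dual function and a duality gap:

$$L_P(x,\lambda,c)=f(x)+\frac1c\sum_{i=1}^m P(cg_i(x),\lambda_i),$$

$$d_c(\lambda)=\inf_x L_P(x,\lambda,c),\qquad \Delta(c)=f^*-\sup_{\lambda\ge0}d_c(\lambda).$$

Thus $\Delta(c)$ is the error of the best bound that a dual search can deliver with penalty $c$.

Two questions about $\Delta$ are well understood. The first is whether $\Delta(c)\to0$. This is governed by lower semicontinuity of the perturbation function [8,13,15]. The second is whether a global saddle point exists, so that $\Delta(c)=0$ for a finite $c$ [7,9,13,16,17].

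Wang and Li [18] studied convergence and saddle points for three unified classes of kernels. Their saddle point results need all global minimizers to share one multiplier. For the exponential and barrier kernels they use a strengthened second-order condition, and for the exponential kernel a separation condition as well. These results do not say how large the gap is when a hypothesis fails.

Our first objective is to compute the gap in that case. Under the assumptions in the abstract we prove that $c\Delta(c)$ converges to a number $R\in[0,+\infty]$. For a level-bounded $C^1$ problem in which each minimizer $x$ has a unique multiplier $\mu(x)$,

$$R=\min_{\lambda\ge0}\ \sup_{x\in X^*}D(\mu(x),\lambda),\tag{1}$$

where $D$ is the divergence conjugate to the kernel. For the exponential kernel and multipliers that sum to one, this is a Shannon capacity. If multipliers are not unique, but the Mangasarian–Fromovitz condition and a second-order sufficient condition hold, the points $\mu(x)$ are replaced by sets of second-order multipliers. Then $R$ can be positive even when the minimizer is unique. For nondegenerate problems we also determine what happens when the other two hypotheses of [18] fail. Negative curvature gives a gap of order $c^{-2}$. Under a density condition, loss of separation gives a gap $e^{-(\gamma+o(1))c}$ with an explicit $\gamma$.

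Ties between minimizers are exceptional, but at a fixed $c$ near ties also create a gap. Our second objective is therefore to find the gap for a random right-hand side. For the quadratic kernel we obtain the limit of $\sqrt c$ times the mean gap for every problem whose objective is bounded below. Under semiconcavity we obtain the limits of $c^2$ times the mean gap and of $c$ times the probability of a positive gap.

The closest earlier result is due to Zhang, Crooks and Orlando [19], in work on detecting singularities. They showed that the scaled distance between a semiconcave function and its quadratic hull tends to a multiple of the squared radius of the smallest ball containing the superdifferential. Applied to a semiconcave perturbation function, this is the quadratic case of (1). Expansions in $1/c$ at one regular minimizer with a fixed multiplier are classical [3]. The conjugate divergences come from the convex theory of multiplier methods [12], and the derivative formulas in Sect. 3.2 come from sensitivity analysis [4,11]. To our knowledge, the laws for general kernels, for perturbation functions that are not semiconcave, for the two finer regimes and for random right-hand sides are new.

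Section 2 describes the kernels. Section 3 proves the first-order law. Section 4 treats problems with a common multiplier, and Sect. 5 treats random right-hand sides.

## 2 Unified formulation of the kernels

We write $\mathbf 1=(1,\dots,1)$, $e_i$ for the unit vectors, and $u^\pm=\max\{\pm u,0\}$. Inequalities between vectors are componentwise. Let $a\in(0,+\infty]$. A kernel $P$ is continuous on $(-\infty,a)\times\mathbb R_+$ and equals $+\infty$ for $s\ge a$. For vectors we put $P(u,\lambda)=\sum_iP(u_i,\lambda_i)$.

**Definition 1** The kernel $P$ is *admissible* if it has the following properties.

- $(K_1)$ $P(\cdot,t)$ is convex, nondecreasing and differentiable at $0$, with $P(0,t)=0$ and $P'_s(0,t)=t$.
- $(K_2)$ $P(s,t)/s\to0$ as $s\to-\infty$ for each $t$, and $P(-1,t)\to-\infty$ as $t\to+\infty$.
- $(K_3)$ One of two alternatives holds.
  - $P$ is *coercive*: $P(s,t)/s\to+\infty$ as $s\to+\infty$ for every $t\ge0$.
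  - $P$ is of *exponential type*: $a=+\infty$ and $P(s,t)=t\psi(s)$, where $\psi$ is bounded below and $\psi(s)/s\to+\infty$ as $s\to+\infty$.

We call $P$ a *rescaling kernel* if $P(s,t)=t\psi(s)$ for $s<a$.

The six families of examples in [18, Sect. 2] are admissible once they are normalized by $P'_s(0,t)=t$. Those of P-type and R-type are coercive, and that of V-type is of exponential type. All kernels below are admissible.

By $(K_1)$, we have $P(s,t)\ge st$, $P(s,0)=0$ for $s\le0$, and $P(s,t)<0$ for $s<0<t$. Also $L_P$ is nondecreasing in $c$, so $\Delta$ is nonnegative and nonincreasing.

**Definition 2** The *divergence* of $P$ is
$$D(\mu,\lambda)=\sup_{u}\{\mu^Tu-P(u,\lambda)\},\qquad\mu,\lambda\in\mathbb R^m_+ .$$

By $(K_1)$, $D\ge0$, and $D(\mu,\lambda)=0$ if and only if $\mu=\lambda$. The standard cases are as follows.

| Kernel | $P(s,t)$ | $D(\mu,t)$ for $m=1$ |
|---|---|---|
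| quadratic | $\frac12\big(((s+t)^+)^2-t^2\big)$ | $\frac12(\mu-t)^2$ |
| exponential | $t(e^s-1)$ | $\mu\ln(\mu/t)-\mu+t$ |
| modified Carroll, $a=1$ | $ts/(1-s)$ | $(\sqrt\mu-\sqrt t)^2$ |
| modified Frisch, $a=1$ | $-t\ln(1-s)$ | $t\ln(t/\mu)-t+\mu$ |

The next assumption, taken from [18], is in force throughout.

**Assumption 1** The function $f$ is bounded below. If $P(\cdot,t)$ is unbounded below for some $t$, then every $g_i$ is bounded below.

Let $\beta(u)=\inf\{f(x)\mid g(x)\le u\}$ be the perturbation function. Since $P(\cdot,t)$ is nondecreasing,

$$d_c(\lambda)=\inf_u\{\beta(u)+c^{-1}P(cu,\lambda)\}.\tag{2}$$

The quadratic kernel equals $\min_{\tau\ge s}(t\tau+\tau^2/2)$, so in that case we also have

$$d_c(\lambda)=\inf_u\{\beta(u)+\lambda^Tu+\tfrac c2|u|^2\}.\tag{3}$$

## 3 The first-order law

### 3.1 The gap in terms of the perturbation function

**Assumption 2** $\beta(-r\mathbf 1)\le f^*+O(r)$ as $r\downarrow0$.

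For $C^1$ data this follows from the Mangasarian–Fromovitz constraint qualification (MFCQ) at a single global minimizer.

For $\alpha\in(0,1]$ and $r>0$ put

$$h_r(u)=\frac{\beta(0)-\beta(ru)}{r^\alpha},\qquad \Gamma_r(\lambda)=\sup_{u<a\mathbf 1}\{h_r(u)-P(u,\lambda)\}.$$

If $h(u)=\lim_{r\downarrow0}h_r(u)$ exists in $[-\infty,+\infty]$ for every $u$, we say that *$h$ exists* and put

$$\Gamma(\lambda)=\sup_{u<a\mathbf 1}\{h(u)-P(u,\lambda)\},\qquad R=\inf_{\lambda\ge0}\Gamma(\lambda).\tag{4}$$

For semialgebraic data and rational $\alpha$, $h$ exists because $r\mapsto h_r(u)$ is semialgebraic.

**Lemma 1** *Suppose that Assumption 2 holds and $h$ exists. Then the infimum $R$ is attained, $R<\infty$ if and only if $h(\mathbf 1)<\infty$, and $\inf_{\lambda\ge0}\Gamma_r(\lambda)\to R$ as $r\downarrow0$. If $\Gamma_r(\lambda_r)\to R<\infty$, then $\lambda_r$ stays bounded and its limit points minimize $\Gamma$.*

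*Proof* The function $h$ is nondecreasing, $h(\theta u)=\theta^\alpha h(u)$ for $\theta>0$, and $h(-\mathbf 1)>-\infty$. The function $\Gamma$ is lower semicontinuous. By $(K_2)$,
$$\Gamma(\lambda)\ge h(-\mathbf 1)-P(-\mathbf 1,\lambda)\to\infty\quad\text{as }|\lambda|\to\infty,$$
so $R$ is attained.

If $R<\infty$, taking $u=\theta\mathbf 1$ with $0<\theta<a$ shows that $h(\mathbf 1)<\infty$. Conversely, if $h(\mathbf 1)<\infty$, then $h(u)\le h(\mathbf 1)\|u^+\|_\infty^\alpha$. Hence $\Gamma(0)<\infty$ for a coercive kernel, and $\Gamma(\mathbf 1)<\infty$ for a kernel of exponential type.

*Step 1: lower bound.* Suppose that $\Gamma_r(\lambda_r)$ is bounded along a sequence $r\downarrow0$. Taking $u=-\mathbf 1$ shows that $\lambda_r$ is bounded. If $\lambda_r\to\lambda$, then $\liminf\Gamma_r(\lambda_r)\ge h(u)-P(u,\lambda)$ for each $u<a\mathbf 1$. Thus $\liminf\Gamma_r(\lambda_r)\ge\Gamma(\lambda)\ge R$. This proves the lower bound and the last assertion.

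*Step 2: a growth estimate.* For the upper bound, fix $\lambda$ with $\Gamma(\lambda)<\infty$. For a kernel of exponential type, replacing $\lambda$ by $\lambda+\varepsilon\mathbf 1$ raises $\Gamma$ by at most $\varepsilon m|\inf\psi|$. We may therefore assume that every $P(\cdot,\lambda_i)$ is superlinear at $+\infty$.

Let $N$ be the set of indices for which $P(\cdot,\lambda_i)$ is unbounded below. We claim that $N=\emptyset$ unless $\alpha=1$, and that there are $M,\delta>0$ with

$$f^*-f(x)\le M\|g(x)^+\|_\infty^\alpha-\delta\sum_{i\in N}g_i(x)^-\quad\text{for all }x.\tag{5}$$

Since $h(\mathbf 1)<\infty$ and $f$ is bounded below, $\beta(0)-\beta(t\mathbf 1)\le M_0t^\alpha$ for some $M_0$ and all $t\ge0$. This is (5) when $N=\emptyset$.

Let $i\in N$, and choose $\theta>0$ with $-P(-\theta,\lambda_i)>\Gamma(\lambda)$. For small $\eta>0$ we still have $-P(\theta(\eta\mathbf 1-e_i),\lambda)>\Gamma(\lambda)$. By (4), $h(\eta\mathbf 1-e_i)<0$. If $\alpha<1$, Assumption 2 gives $h\ge0$ everywhere, so we must have $\alpha=1$. There are then $\delta_1,t_0>0$ such that
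$$\beta(t(\eta\mathbf 1-e_i))\ge f^*+\delta_1t\qquad(0\le t\le t_0).$$

Given $x$, put $t=\min\{t_0,g_i(x)^-\}$. If $\|g(x)^+\|_\infty\le\eta t$, then $g(x)\le t(\eta\mathbf 1-e_i)$, so $f^*-f(x)\le-\delta_1t$. Otherwise
$$f^*-f(x)\le(M_0+\delta_1/\eta)\|g(x)^+\|_\infty-\delta_1t.$$
As $g_i$ is bounded below, $t$ is at least a fixed positive multiple of $g_i(x)^-$. Averaging over $i\in N$ gives (5).

*Step 3: upper bound.* As in (2), $\Gamma_r(\lambda)$ is the supremum over $x$ of $r^{-\alpha}(f^*-f(x))-P(g(x)/r,\lambda)$. It is finite and nonnegative. Choose $x_r$ such that $u^r=g(x_r)/r$ and $v_r=r^{-\alpha}(f^*-f(x_r))$ satisfy
$$v_r-P(u^r,\lambda)\ge\Gamma_r(\lambda)-r.$$
By (5),
$$\sum_i\big[P(u^r_i,\lambda_i)-M(u^r_i)^+\big]+\delta\sum_{i\in N}(u_i^r)^-\le M+r.$$
Superlinearity and $(K_2)$ now show that $(u^r)^+$, the components $u_i^r$ with $i\in N$, and $P(u^r,\lambda)$ are bounded.

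Given $\varepsilon>0$, we can thus choose $B$ such that $z^r=\max\{u^r,-B\mathbf 1\}$ satisfies $P(z^r,\lambda)\le P(u^r,\lambda)+\varepsilon$. Along a sequence realizing $\limsup\Gamma_r(\lambda)$, we may assume that $z^r\to z$ and $P(z^r,\lambda)\to p$.

Let $0<\theta<1$. Then $\theta z<a\mathbf 1$, and $P(\theta z,\lambda)\le\theta p$ by convexity. For small $\eta>0$ we eventually have $v_r\le h_r(z+\eta\mathbf 1)$. Therefore
$$\limsup v_r\le h(z+\eta\mathbf 1)\le\theta^{-\alpha}\big[\Gamma(\lambda)+P(\theta(z+\eta\mathbf 1),\lambda)\big].$$
Letting $\eta\downarrow0$ and then $\theta\uparrow1$ gives $\limsup v_r\le\Gamma(\lambda)+p$. Hence $\limsup\Gamma_r(\lambda)\le\Gamma(\lambda)+\varepsilon$. □

**Theorem 1** *Suppose that Assumption 2 holds and $h$ exists for $\alpha=1$. Then, for every admissible kernel,*
$$\lim_{c\to\infty}c\,\Delta(c)=R.$$

(a) *$R=+\infty$ if and only if $h(\mathbf 1)=+\infty$.*

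(b) *$R=0$ if and only if there is $\lambda\ge0$ with $h(u)\le\lambda^Tu$ for all $u$.*

(c) *If $R<\infty$ and $\lambda_c$ maximizes $d_c$ over $\mathbb R^m_+$ up to $o(1/c)$, then $\lambda_c$ stays bounded and its limit points minimize $\Gamma$.*

*Proof* By (2), $c(f^*-d_c(\lambda))=\Gamma_{1/c}(\lambda)$, so Lemma 1 gives everything except (b). If $\Gamma(\lambda)=0$, then $h(u)\le P(\theta u,\lambda)/\theta$ for small $\theta>0$, and the right side tends to $\lambda^Tu$. The converse follows from $P(u,\lambda)\ge\lambda^Tu$. □

The conditions in (a) and (b) do not involve the kernel. If $R>0$, then $\Delta(c)>0$ for every $c$, and there is no global saddle point.

For semialgebraic data, $R=+\infty$ means that $\beta(0)-\beta(t\mathbf 1)\sim At^\alpha$ with $A>0$ and a rational $\alpha\in[0,1)$. If $\alpha=0$, then (2) gives $\Delta(c)\ge A$ for all $c$. In the remaining case the order of the gap depends on the kernel.

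**Theorem 2** *Let the data be semialgebraic and let Assumption 2 hold. Suppose that $\beta(0)-\beta(t\mathbf 1)\sim At^\alpha$ as $t\downarrow0$, with $A>0$ and $0<\alpha<1$. Define $R$ by (4) with this $\alpha$. Then $0<R<\infty$, and*

- $\Delta(c)\sim R\,c^{-\alpha}$ *for a rescaling kernel;*
- $\Delta(c)\sim R\,c^{-\alpha/(2-\alpha)}$ *for the quadratic kernel.*

*Proof* Take $r=1/c$ in the first case and $r=c^{-1/(2-\alpha)}$ in the second. By (2) and the homogeneity of the kernel,
$$f^*-d_c(\lambda)=r^\alpha\,\Gamma_r(r^{1-\alpha}\lambda).$$
Lemma 1 applies with $h(\mathbf 1)=A$. For every $\lambda$ we have $\Gamma(\lambda)\ge A\theta^\alpha-P(\theta\mathbf 1,\lambda)>0$ when $\theta$ is small. Since $R$ is attained, it is positive. □

*Remark 1* Assumption 2 cannot be dropped. For $f(x)=\arctan x$ and $g(x)=x^2$, Theorem 1 would give $R=+\infty$. Yet $\Delta\equiv0$, as is seen by letting $\lambda\to\infty$.

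*Remark 2* Let $\Phi$ be nondecreasing with $\Phi(0)=0$ and a $c$-Lipschitz gradient. By (3), $\inf_x\{f(x)+\Phi(g(x))\}$ is at most the quadratic dual value $d_c(\nabla\Phi(0))$. The quadratic gap is therefore a lower bound for every such penalization, separable or not.

*Remark 3* Let $0<R<\infty$ in Theorem 1, with the quadratic kernel. Consider the multiplier method $\lambda^{k+1}=(\lambda^k+c_kg(x^k))^+$, where $x^k$ minimizes $L_P(\cdot,\lambda^k,c_k)$ and $c_k\to\infty$. By (5),
$$c_k\Delta(c_k)\le M|\lambda^{k+1}-\lambda^k|-\tfrac12\big(|\lambda^{k+1}|^2-|\lambda^k|^2\big).$$
Hence $\{\lambda^k\}$ cannot converge.

### 3.2 The gap in terms of Lagrange multipliers

The next assumption is hypothesis (b) of [18, Theorem 12].

**Assumption 3** The set $\{x\mid f(x)\le f^*+\delta_0,\ g(x)\le\delta_0\mathbf 1\}$ is bounded for some $\delta_0>0$.

For $x\in X^*$, let $I(x)$ be the active set and $\Lambda(x)$ the set of Kuhn–Tucker multipliers. Put $L(x,\mu)=f(x)+\mu^Tg(x)$ and
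$$\mathcal C(x)=\{w\mid\nabla f(x)^Tw\le0,\ \nabla g_i(x)^Tw\le0\ (i\in I(x))\}.$$
For $C^2$ data put
$$Q_{x,\mu}(w)=w^T\nabla^2_{xx}L(x,\mu)w,\qquad\Lambda(x,w)=\{\mu\in\Lambda(x)\mid Q_{x,\mu}(w)\ge0\}.$$

**Theorem 3** *Let the data be $C^1$, let Assumption 3 hold, and let MFCQ hold at every $x\in X^*$.*

(a) *If $\Lambda(x)=\{\mu(x)\}$ for every $x\in X^*$, then*
$$\lim_{c\to\infty}c\,\Delta(c)=\min_{\lambda\ge0}\ \sup_{x\in X^*}D(\mu(x),\lambda).$$

(b) *Suppose that the data are $C^2$, and that for every $x\in X^*$ and $0\ne w\in\mathcal C(x)$ some $\mu\in\Lambda(x)$ has $Q_{x,\mu}(w)>0$. Then*
$$\lim_{c\to\infty}c\,\Delta(c)=\min_{\lambda\ge0}\ \sup_{x\in X^*,\,w\in\mathcal C(x)}\ \min_{\mu\in\Lambda(x,w)}D(\mu,\lambda).$$

*Both limits are finite. The first vanishes exactly when all $\mu(x)$ coincide. The second vanishes exactly when all the sets $\Lambda(x,w)$ have a common point.*

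*Proof* We compute $h$ for $\alpha=1$. By MFCQ, $\Lambda(x)$ is nonempty, convex and compact. Linear programming duality gives, for every $v$,
$$\inf\{\nabla f(x)^Tz\mid\nabla g_i(x)^Tz<v_i\ (i\in I(x))\}=\max_{\mu\in\Lambda(x)}(-\mu^Tv).\tag{6}$$

Fix $u$, $x\in X^*$ and $w\in\mathcal C(x)$. In case (a) take $w=0$ and omit the second-order terms. Suppose that
$$\nabla g_i(x)^Tz+\tfrac12w^T\nabla^2g_i(x)w<u_i\qquad(i\in I(x)).$$
Then $y=x+\sqrt r\,w+rz$ satisfies $g(y)\le ru$ for small $r$. Expanding $f(y)$ and using (6), we obtain
$$\liminf_{r\downarrow0}h_r(u)\ge\min_{\mu\in\Lambda(x)}\big[\mu^Tu-\tfrac12Q_{x,\mu}(w)\big].\tag{7}$$

In particular $\beta(ru)\le f^*+O(r)$, so Assumption 2 holds. By Assumption 3, $\beta(ru)$ is attained at some $y_r$ for small $r$. Along a sequence realizing $\limsup h_r(u)$, we may assume that $y_r\to x\in X^*$.

(a) If $\nabla g_i(x)^Tz<-u_i$ on $I(x)$, then $y_r+rz$ is feasible for $(P)$ when $r$ is small. Thus $h_r(u)\le\nabla f(x)^Tz+o(1)$. By (6), $\limsup h_r(u)\le\mu(x)^Tu$. Together with (7), this gives $h(u)=\max_{x\in X^*}\mu(x)^Tu$. Hence $\Gamma(\lambda)=\sup_xD(\mu(x),\lambda)$.

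(b) For every $\mu\in\Lambda(x)$,
$$O(r)\ge f(y_r)-f^*+r\mu^Tu\ge L(y_r,\mu)-f^*=\tfrac12Q_{x,\mu}(y_r-x)+o(|y_r-x|^2).\tag{8}$$
If $|y_r-x|/\sqrt r\to\infty$ along a subsequence, a limit point $w$ of $(y_r-x)/|y_r-x|$ lies in $\mathcal C(x)$ and has $Q_{x,\mu}(w)\le0$ for all $\mu\in\Lambda(x)$. This is excluded by hypothesis. We may therefore assume that $(y_r-x)/\sqrt r\to w\in\mathcal C(x)$. Dividing (8) by $r$ and using (7), we find that $h$ exists, is finite, and equals
$$h(u)=\sup_{x\in X^*,\,w\in\mathcal C(x)}\ \min_{\mu\in\Lambda(x)}\big[\mu^Tu-\tfrac12Q_{x,\mu}(w)\big].$$

Since $\mathcal C(x)$ is a cone, we may replace $w$ by $\sqrt\tau\,w$ and maximize over $\tau\ge0$. The minimax theorem gives
$$\sup_{u<a\mathbf 1,\ \tau\ge0}\ \min_{\mu\in\Lambda(x)}\big[\mu^Tu-P(u,\lambda)-\tfrac\tau2Q_{x,\mu}(w)\big]=\min_{\mu\in\Lambda(x,w)}D(\mu,\lambda).$$
Taking the supremum over $x$ and $w$ yields $\Gamma(\lambda)$.

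In both cases the conclusions follow from Theorem 1 and the fact that $D(\mu,\lambda)=0$ only for $\mu=\lambda$. □

*Remark 4* In case (a), take the exponential kernel and finitely many minimizers with $\mathbf 1^T\mu(x)=1$. Optimizing the scale of $\lambda$ gives $\mathbf 1^T\lambda=1$. By [6, Theorem 13.1.1], the limit is then the Shannon capacity, in nats, of the channel whose rows are the $\mu(x)$.

*Example 1* Let $f(x)=\exp(x(x-1)^2)$ and $g(x)=e^{-x}-1$. The minimizers are $0$ and $1$, with multipliers $1$ and $0$. For the quadratic, exponential, Carroll and Frisch kernels, $c\Delta(c)$ tends to $1/8$, $1/e$, $1/4$ and $1$, respectively.

*Example 2* The next problem is of the type considered by Anitescu [2]. With $\varrho=x_1^2+x_2^2$, minimize $e^{x_3}$ subject to
$$\pm(x_1^2-x_2^2)-\tfrac12\varrho-x_3\le0,\qquad\pm2x_1x_2-\tfrac12\varrho-x_3\le0.$$
The origin is the only minimizer, and $\Lambda(0)$ is the unit simplex. For $w=(\cos\theta,\sin\theta,0)$,
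$$\tfrac12Q_{0,\mu}(w)=(\mu_1-\mu_2)\cos2\theta+(\mu_3-\mu_4)\sin2\theta-\tfrac12 .$$
Its maximum over $\mu$ is at least $1/\sqrt2-1/2$, so Theorem 3(b) applies.

For the quadratic kernel, symmetry and convexity show that $\lambda=\mathbf 1/4$ is optimal. Its nearest point in $\Lambda(0,w)$ is
$$\tfrac14(1+\cos2\theta,\ 1-\cos2\theta,\ 1+\sin2\theta,\ 1-\sin2\theta),$$
at squared distance $1/8$. Hence $\Delta(c)\sim1/(16c)$.

## 4 Problems with a common multiplier

**Assumption 4** The data are $C^2$ and Assumption 3 holds. At every $x\in X^*$, the active constraint gradients are linearly independent (LICQ), the multiplier is the same vector $\lambda^*$, and $Q_x:=Q_{x,\lambda^*}$ is positive on $\mathcal C(x)\setminus\{0\}$.

The last requirement is condition (A) of [18], and it makes $X^*$ finite. Put
$$J=\{i\mid\lambda_i^*>0\},\qquad Z=\{i\mid\lambda_i^*=0\},\qquad K(x)=\{w\mid\nabla g_i(x)^Tw=0\ (i\in J)\}.$$
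Condition (B) of [18] says that $Q_x$ is positive definite on $K(x)$.

Under Assumption 4 the quadratic Lagrangian has a global saddle point [18, Theorems 13 and 17]. We show that the rescaling kernels can behave differently.

**Lemma 2** *Let $c\to\infty$. Let $\lambda_c$ be constant, or let $\lambda_c$ be bounded and $P$ a rescaling kernel. If $L_P(y_c,\lambda_c,c)\le f^*+o(1)$, then $f(y_c)\le f^*+o(1)$, and each term $c^{-1}P(cg_i(y_c),\lambda_{c,i})$ is bounded above.*

*Proof* By Assumption 1 and $(K_2)$, each term is at least $-o(1)$, and $f$ is bounded below. □

Let $P=t\psi$. For $x\in X^*$ and $i\in Z$, put $s_i(x,w)=\nabla g_i(x)^Tw$ if $i\in I(x)$, and $s_i(x,w)=-\infty$ otherwise. We use the conventions $\psi(-\infty)=\inf\psi$ and $0\cdot\infty=0$. For $\nu\in\mathbb R_+^Z$ define
$$\Gamma^{(2)}(\nu)=\sup\Big\{-\tfrac12Q_x(w)-\sum_{i\in Z}\nu_i\psi(s_i(x,w))\ \Big|\ x\in X^*,\ w\in K(x),\ s_i(x,w)<a\ (i\in Z)\Big\}.$$

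**Theorem 4** *Let Assumption 4 hold. Let $P=t\psi$ be a rescaling kernel with $\psi''(0)>0$. If $a=+\infty$, assume that $\psi(s)/s^2\to\infty$ as $s\to+\infty$. Then*
$$\lim_{c\to\infty}c^2\Delta(c)=R_2:=\min_{\nu\ge0}\Gamma^{(2)}(\nu)<\infty .$$
*Moreover, $R_2>0$ if and only if $Q_x(w)<0$ for some $x\in X^*$ and $w\in K(x)$.*

*Proof* *Upper bound.* Call $\nu$ *suitable* if two conditions hold: $\nu_i\psi(-\infty)$ is finite whenever $i$ is inactive at some minimizer, and $\nu>0$ in case $a=+\infty$. Suitable vectors exist. Every $\nu$ with $\Gamma^{(2)}(\nu)<\infty$ is suitable when $a<\infty$. When $a=+\infty$ it becomes suitable on adding $\varepsilon\mathbf 1$, which raises $\Gamma^{(2)}$ by at most $O(\varepsilon)$.

Fix a suitable $\nu$, extend it by zero on $J$, and put $\lambda_c=\lambda^*+\nu/c$. It suffices to prove that $\limsup c^2(f^*-d_c(\lambda_c))$ is finite and at most $\Gamma^{(2)}(\nu)$. We work along a sequence realizing this upper limit.

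Let $y_c$ minimize $L_P(\cdot,\lambda_c,c)$ up to $c^{-3}$. Lemma 2 and the growth of $\psi$ give $\limsup g_i(y_c)\le0$ for all $i$. By Assumption 3 we may assume that $y_c\to x\in X^*$. With $w_c=c(y_c-x)$ and $s_i^c=cg_i(y_c)$,

$$c^2\big(L_P(y_c,\lambda_c,c)-f^*\big)=\tfrac12Q_x(w_c)+o(|w_c|^2)+c\sum_{i\in J}\lambda_i^*\big(\psi(s_i^c)-s_i^c\big)+\sum_{i\in Z}\nu_i\psi(s_i^c).\tag{9}$$

The left side is at most $1/c$. For active $i$ we have $s_i^c=\nabla g_i(x)^Tw_c+o(|w_c|)$. By convexity, $\psi(s)-s\ge\kappa\min\{s^2,|s|\}$ for some $\kappa>0$. Each term of the last sum in (9) is at least $-O(1+|w_c|)$.

Suppose that $|w_c|\to\infty$ and $w_c/|w_c|\to w$ along a subsequence, and divide (9) by $|w_c|^2$. Since $c/|w_c|\to\infty$, the sum over $J$ forces $w\in K(x)$. The barrier, or the superquadratic growth of $\psi$, forces $\nabla g_i(x)^Tw\le0$ for $i\in Z\cap I(x)$. Thus $0\ne w\in\mathcal C(x)$ and $Q_x(w)\le0$, contrary to Assumption 4.

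We may therefore assume that $w_c\to w$. The sum over $J$ again forces $w\in K(x)$, and (9) gives
$$\limsup c^2(f^*-d_c(\lambda_c))\le-\tfrac12Q_x(w)-\lim\sum_{i\in Z}\nu_i\psi(s_i^c)<\infty.$$
The middle expression is at most $\Gamma^{(2)}(\nu)$. If some $s_i(x,w)$ equals $a$, this is seen by approximating $w$ by $\theta w$ with $\theta\uparrow1$.

*Lower bound.* Choose $\lambda_c\ge0$ with $f^*-d_c(\lambda_c)\le\Delta(c)+c^{-3}$, and let $\nu_c=(c\lambda_{c,i})_{i\in Z}$. Let $(x,w)$ be as in the definition of $\Gamma^{(2)}$. By LICQ there are points $y_c=x+w/c+o(1/c)$ with $g_i(y_c)=0$ for $i\in J$. Then $f(y_c)=L(y_c,\lambda^*)$, so
$$c^2\Delta(c)\ge-\tfrac12Q_x(w)-\sum_{i\in Z}\nu_{c,i}\,\psi(cg_i(y_c))-o(1),\tag{10}$$
and $cg_i(y_c)\to s_i(x,w)$.

LICQ provides $w_0\in K(x)$ with $s_i(x,w_0)\le-1$ for all $i\in Z$. Since $c^2\Delta(c)$ is bounded, (10) with $w=w_0$ shows that $\nu_c$ is bounded. If $\nu_c\to\nu$ along a sequence realizing $\liminf c^2\Delta(c)$, then (10) shows that this lower limit is at least $\Gamma^{(2)}(\nu)$. This proves the limit formula and the attainment of the minimum.

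*Positivity.* Taking $w=\tau w_0$ with $\tau\downarrow0$ gives
$$\Gamma^{(2)}(\nu)\ge|\psi(-\tau)|\sum_{i\in Z}\nu_i-O(\tau^2),$$
so $\Gamma^{(2)}(\nu)>0$ for $\nu\ne0$. Finally, $\Gamma^{(2)}(0)=0$ exactly when every $Q_x$ is positive semidefinite on $K(x)$. □

*Example 3* Let $f(x)=x_1^2+x_2^2+4x_1x_2+|x|^4$ and $g_i(x)=e^{-x_i}-1$ for $i=1,2$. Assumption 4 holds with $X^*=\{0\}$ and $\lambda^*=0$, and $Q_0(1,-1)<0$. The quadratic Lagrangian has a global saddle point. The exponential, Carroll and Frisch Lagrangians have gaps of exact order $c^{-2}$.

Wang and Li left open a local saddle point condition covering all their classes. The next theorem gives a sufficient condition and a nearly matching necessary one for admissible kernels. Part (a) is known in substance [7,17,18], and is included because we need estimate (11).

**Theorem 5** *Let Assumption 4 hold.*

(a) *Suppose that (B) holds at every $x\in X^*$. Suppose also that for each $t>0$ there is $\kappa_t>0$ with $P(s,t)\ge ts+\kappa_ts^2$ near $s=0$. Then there are $\kappa,c_0>0$ such that, on a fixed neighborhood of each $x\in X^*$,*
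$$L_P(y,\lambda^*,c)\ge f^*+\kappa|y-x|^2\qquad(c\ge c_0).\tag{11}$$
*Thus $(x,\lambda^*)$ is a local saddle point. If $P$ is coercive, it is a global saddle point for large $c$.*

(b) *Suppose that $P(s,0)=o(s^2)$ as $s\downarrow0$, as is the case when $P(\cdot,0)$ is $C^2$. If $x\in X^*$ and $Q_x(w)<0$ for some $w\in K(x)$, then $(x,\lambda)$ is not a local saddle point for any $\lambda$ and $c$.*

*Proof* (a) By Finsler's lemma there is $\rho$ such that $L(y,\lambda^*)+\rho\sum_{i\in J}g_i(y)^2\ge f^*+\kappa|y-x|^2$ near $x$. For a sufficiently large $c_0$, $L_P(y,\lambda^*,c_0)$ dominates the left side near $x$. Monotonicity in $c$ gives (11). Also $L_P(x,\lambda,c)\le f^*=L_P(x,\lambda^*,c)$ for all $\lambda\ge0$.

Let $P$ be coercive, and suppose that $L_P(y_c,\lambda^*,c)<f^*$ along a sequence $c\to\infty$. By Lemma 2 and Assumption 3, $y_c$ accumulates at a point of $X^*$. This contradicts (11).

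(b) At a local saddle point, $L_P(x,\lambda,c)\ge L_P(x,0,c)$, so $\lambda_i=0$ for inactive $i$. Stationarity and LICQ then give $\lambda=\lambda^*$. Along a curve $y(\tau)=x+\tau w+o(\tau)$ on which $g_i=0$ for $i\in J$,
$$L_P(y(\tau),\lambda^*,c)=f^*+\tfrac12\tau^2Q_x(w)+o(\tau^2)<f^*$$
for small $\tau>0$, a contradiction. □

It remains to consider the exponential kernel under (B). The separation condition of [18, Theorem 16] says that the following set is empty:
$$Y=\{y\mid f(y)\le f^*,\ g_i(y)\le0\ (i\in J)\}\setminus X^*.$$
For $i\in Z$, put $k_i=2$ if $g_i$ vanishes on all of $X^*$, and $k_i=1$ otherwise.

**Theorem 6** *Let $P(s,t)=t(e^s-1)$. Let Assumption 4 hold, with (B) at every minimizer. Suppose that $\{y\mid f(y)\le f^*+\delta_0,\ g_i(y)\le\delta_0\ (i\in J)\}$ is bounded for some $\delta_0>0$. If $Y\ne\emptyset$ and the points with $f<f^*$ are dense in $Y$, then*
$$\lim_{c\to\infty}\frac1c\ln\Delta(c)=-\gamma,\qquad\text{where }\gamma=\min_{y\in Y}\max_{i\in Z}k_ig_i(y)>0 .$$

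*Proof* On $Y$ we have $L_P(y,\lambda^*,c)\le f^*$, so (11) shows that $Y$ stays away from $X^*$. Hence $Y$ is compact. It contains no feasible point, so $\gamma>0$.

Let $0<\gamma'<\gamma$. Put $\lambda_{c,i}=\lambda_i^*$ on $J$ and $\lambda_{c,i}=e^{-c\gamma'/k_i}$ on $Z$. By Lemma 2, points $y_c$ with $L_P(y_c,\lambda_c,c)\le f^*$ stay bounded and accumulate in $X^*\cup Y$. They cannot accumulate in $Y$, because a term with $k_ig_i>\gamma'$ would tend to $+\infty$.

Near $x\in X^*$, (11) and the inequality $(e^{cs}-1)/c\ge\max\{s,-1/c\}$ give
$$L_P(y,\lambda_c,c)\ge f^*+\kappa|y-x|^2-\frac mc e^{-c\gamma'}-Ce^{-c\gamma'/2}|y-x|\ge f^*-C'e^{-c\gamma'}.$$
Thus $\Delta(c)=O(e^{-c\gamma'})$.

Now let $\gamma''>\gamma$, and suppose that $d_c(\lambda_c)\ge f^*-e^{-c\gamma''}$ for some $\lambda_c\ge0$ along a sequence $c\to\infty$. We bound $\lambda_{c,i}$ for $i\in Z$.

- If $k_i=1$, evaluate $L_P$ at a minimizer where $g_i<0$. This gives $\lambda_{c,i}=O(ce^{-c\gamma''})$.
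- If $k_i=2$, put $\tau=e^{-c\gamma''/2}$ and take $x\in X^*$. LICQ gives a feasible $y=x+O(\tau)$ with $g_i(y)=-\tau$ at which the other active constraints vanish. There $f(y)=f^*+O(\tau^2)$, and the $i$th term of $L_P$ is at most $-\lambda_{c,i}\tau/2$. Hence $\lambda_{c,i}=O(\tau)$.

Choose $y\in Y$ with $f(y)<f^*$ and $\max_{i\in Z}k_ig_i(y)<\gamma''$. Then $L_P(y,\lambda_c,c)\le f(y)+o(1)$, a contradiction. So $\Delta(c)\ge e^{-c\gamma''}$ for large $c$. □

## 5 The gap for a random right-hand side

In this section the kernel is quadratic. Let $\Delta(c,b)$ be the gap of the problem $(P_b)$ with constraints $g(x)-b\le0$, and let $\Omega$ be the interior of $\{b\mid\beta(b)<\infty\}$. Replacing a negative multiplier by zero does not decrease the quadratic Lagrangian. Hence (3) gives, for $b\in\Omega$,

$$\Delta(c,b)=\inf_{\lambda\in\mathbb R^m}\sup_u\big\{\beta(b)-\beta(b+u)-\lambda^Tu-\tfrac c2|u|^2\big\}=V(b)-V^{**}(b),\tag{12}$$

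where $V=\beta+\frac c2|\cdot|^2$.

Let $v$ be a scalar or vector function of locally bounded variation on an open set $U\subset\mathbb R^m$. Write $S_v$ for its jump set, $n_y$ for the unit normal at $y\in S_v$, and $[v](y)$ for the norm of the jump. Let $\sigma$ be the sum of $|Dv|$ and Lebesgue measure. We use three standard facts [1, Sects. 2.9, 3.7 and 3.9].

- On $S_v$ we have $\sigma=[v]\,\mathcal H^{m-1}$.
- For $\sigma$-almost every $y\in S_v$, the measures $r^{1-m}\sigma(y+r\,\cdot)$ converge weakly to $[v](y)\,\mathcal H^{m-1}$ restricted to $n_y^\perp$ as $r\downarrow0$.
- For $\sigma$-almost every $y\notin S_v$, we have $r^{1-m}\sigma(B(y,r))\to0$.

**Lemma 3** *Let $E_r\ge0$ be measurable on $U$, and let $\bar E_r(b)$ be its mean over $B(b,r)$. Assume the following.*

(i) *For each compact subset of $U$ there are $A,p>1$ such that, on that set and for small $r$,*
$$E_r\le A,\qquad\bar E_r\le A\,\omega_r^{\,p},\qquad\text{where }\omega_r(b)=r^{1-m}\sigma(B(b,Ar)).$$

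(ii) *For each $y\in S_v$ there is a function $\xi_y$ with $E_r(y+rw)\to\xi_y(n_y^Tw)$ for almost every $w$.*

*Then, for every $\varphi\in C_c(U)$,*
$$\frac1r\int\varphi E_r\,db\ \to\ \int_{S_v}\varphi(y)\Big(\int_{\mathbb R}\xi_y(t)\,dt\Big)d\mathcal H^{m-1}(y).$$

*Proof* Apply (i) on a compact neighborhood of the support of $\varphi$. Near that support, $\bar E_r\le A\min\{1,\omega_r^p\}\le A\omega_r$. Thus $\bar E_r/r$, and with it $E_r/r$, has bounded mass there. By uniform continuity of $\varphi$ we may replace $E_r$ by $\bar E_r$. Fubini's theorem gives
$$\frac1r\int\varphi\bar E_r\,db=\int G_r\,d\sigma,\qquad G_r(y)=\int_{B(0,A)}\Big(\frac{\varphi\bar E_r}{\omega_r}\Big)(y+rw)\,dw .$$
The functions $G_r$ are uniformly bounded and supported in a fixed compact set. At $\sigma$-almost every $y\notin S_v$ they tend to zero, since $\bar E_r/\omega_r\le A\omega_r^{p-1}$.

Let $\ell(t)$ be the $\mathcal H^{m-1}$ measure of the section of $B(0,A)$ at height $t$. At $\sigma$-almost every $y\in S_v$ and for almost every $w$,
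$$\omega_r(y+rw)\to[v](y)\,\ell(n_y^Tw),\qquad\bar E_r(y+rw)\to\bar\xi_y(n_y^Tw).$$
Here $\bar\xi_y$ is the convolution of $\xi_y$ with a probability density. If $\varphi(y)\ne0$, it vanishes outside $[-A,A]$ by (i). Integrating over sections, we get
$$G_r(y)\to\frac{\varphi(y)}{[v](y)}\int_{\mathbb R}\xi_y(t)\,dt.$$
Dominated convergence completes the proof. □

The function $\beta$ is nonincreasing and bounded below, so it has locally bounded variation on $\Omega$. The next theorem needs no continuity of the data, and $x$ may range over any set.

**Theorem 7** *Let $f$ be bounded below. For the quadratic kernel and every $\varphi\in C_c(\Omega)$,*
$$\lim_{c\to\infty}\sqrt c\int\varphi(b)\,\Delta(c,b)\,db=\frac{\sqrt2}3\int_{S_\beta}\varphi\,[\beta]^{3/2}\,d\mathcal H^{m-1}.$$

*Proof* We apply Lemma 3 with $v=\beta$, $r=c^{-1/2}$ and $E_r=\Delta(c,\cdot)$. For a base point $y$, put $\beta_r(w)=\beta(y+rw)$.

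To check (i), let $M$ bound $\beta-\inf f$ near the given compact set. Taking $\lambda=0$ in (12),
$$E_r(y+rw)\le\sup_u\{\beta_r(w)-\beta_r(w+u)-\tfrac12|u|^2\}\le M .$$
Only $|u|\le\sqrt{2M}$ matters in this supremum. Let $\vartheta\le M$ be the oscillation of $\beta_r$ on the closed ball of radius $1+\sqrt{2M}$. For $|w|\le1$, only $|u|\le\sqrt{2\vartheta}$ then matters. With $\rho=2+\sqrt{2M}$, monotonicity gives
$$E_r(y+rw)\le\beta_r(w)-\beta_r(w+\sqrt{2\vartheta}\,\mathbf 1),\qquad\vartheta\le\beta_r(w-\rho\mathbf 1)-\beta_r(w+\rho\mathbf 1).$$

The $L^1$ distance between a function and its translate by $z$ is at most $|z|$ times its variation on a larger ball. Integrating both inequalities over $|w|\le1$, we obtain $\bar E_r(y)\le C\sqrt\vartheta\,\omega_r(y)$ and $\vartheta\le C\omega_r(y)$ for large $A$. So (i) holds with $p=3/2$.

To check (ii), let $y\in S_\beta$ and $j=[\beta](y)$, and write $t=n_y^Tw$. Orient $n_y$ towards the lower side. Then $\beta_r$ converges in $L^1_{\rm loc}$ to a step function $\beta_0$ which, up to a constant, equals $j$ for $t<0$ and $0$ for $t\ge0$. By monotonicity, $\beta_r(w)$ lies between the means of $\beta_r$ over small cubes above and below $w$. Hence $\beta_r\to\beta_0$ pointwise for $t\ne0$, and also in the sense of epi-convergence.

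The functions $V_r=\beta_r+\frac12|\cdot|^2$ have a common quadratic minorant. Their conjugates therefore converge pointwise to the finite function $V_0^*$, where $V_0=\beta_0+\frac12|\cdot|^2$. It follows that $V_r^{**}\to V_0^{**}$ pointwise [14, Theorems 7.17, 7.33 and 11.34].

By (12), $E_r(y+rw)=V_r(w)-V_r^{**}(w)$. The limit is the one-dimensional profile
$$\xi_y(t)=\tfrac12\big(t+\sqrt{2j}\big)^2\quad\text{for }-\sqrt{2j}<t<0,$$
and $\xi_y(t)=0$ otherwise. Its integral is $(\sqrt2/3)j^{3/2}$. □

Suppose next that $\beta$ is *locally semiconcave* on an open set $U\subset\Omega$. This means that near each point $\beta-C|\cdot|^2$ is concave for some $C$. The multiplier $\mu(b)=-\nabla\beta(b)$ then has locally bounded variation.

Semiconcavity holds near $b$ if the data are $C^2$ and $(P_b)$ satisfies Assumption 3 and LICQ at every minimizer. Indeed, for $b'$ near $b$, a minimizer of $(P_{b'})$ lies near a minimizer of $(P_b)$, where the active constraints form part of a $C^2$ coordinate system. Translating it by $\pm u$ in those coordinates shows that $\beta$ is locally Lipschitz and that $\beta(b'+u)+\beta(b'-u)\le2\beta(b')+C|u|^2$ for small $u$.

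**Theorem 8** *Let $f$ be bounded below and let $\beta$ be locally semiconcave on $U$. For the quadratic kernel and every $\varphi\in C_c(U)$,*

$$\lim_{c\to\infty}c^2\int\varphi(b)\,\Delta(c,b)\,db=\frac1{24}\int_{S_\mu}\varphi\,[\mu]^3\,d\mathcal H^{m-1},\tag{13}$$

$$\lim_{c\to\infty}c\int_{\{b\,\mid\,\Delta(c,b)>0\}}\varphi(b)\,db=\int\varphi\,d(\operatorname{div}\mu)^s,\tag{14}$$

*where $(\operatorname{div}\mu)^s$ is the singular part of the measure $\operatorname{div}\mu$.*

*Proof* The function $\beta$ is locally Lipschitz on $U$ and bounded below. So for $b$ in a compact subset of $U$ there is $M$ with
$$\beta(b+u)\ge\beta(b)-M|u|\quad\text{for all }u.\tag{15}$$

*Proof of (13).* We apply Lemma 3 with $v=\mu$, $r=1/c$ and $E_r=c\Delta(c,\cdot)$. By (15), $E_r\le M^2/2$. At a point of differentiability, take $\lambda=\mu(b)$ in (12). Only $|u|\le4Mr$ matters there. Thus $\bar E_r(y)\le\vartheta^2/2$, where $\vartheta$ is the essential oscillation of $\mu$ on $B(y,(4M+1)r)$.

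Put $\beta_r(w)=(\beta(y+rw)-\beta(y))/r$. The function $W=\beta_r-Cr|\cdot|^2$ is concave on any fixed ball when $r$ is small. By Poincaré's inequality, applied twice, its $L^1$ distance on that ball from some affine function is at most a constant times the variation of $\nabla W$. The $L^1$ norm of a concave function bounds its Lipschitz constant on the concentric ball of half the radius [10, Sect. 6.3]. Therefore $\vartheta\le C'\omega_r(y)$ for large $A$, and (i) holds with $p=2$.

Let $y\in S_\mu$ and $j=[\mu](y)$. The functions $\beta_r$ converge locally uniformly to a concave function with a constant gradient on each side of $n_y^\perp$. Up to a linear term, this limit is $-j|t|/2$ with $t=n_y^Tw$. By (15), the biconjugates converge as in the proof of Theorem 7. So (ii) holds with
$$\xi_y(t)=\tfrac12\big((j/2-|t|)^+\big)^2,$$
whose integral is $j^3/24$.

*Proof of (14).* We use contact sets of paraboloids, as in the Alexandrov–Bakelman–Pucci method [5]. The measures on the left of (14) are positive, so it suffices to take $\varphi\in C_c^1(U)$. Let $N\subset U$ be a compact neighborhood of its support, and put
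$$A_c=\{b\in N\mid\Delta(c,b)=0\}.$$

By (12), $b\in A_c$ exactly when a paraboloid with Hessian $-cI$ touches $\beta$ from below at $b$. By semiconcavity a paraboloid also touches it locally from above. Hence $\beta$ is differentiable at $b$ and differs from its tangent plane by $O(|u|^2)$ at $b+u$, uniformly on $A_c$ for fixed $c$. Comparing the tangent planes at two nearby points shows that $\mu$ is Lipschitz on $A_c$.

Define $T(b)=b-\mu(b)/c$ on $A_c$. Let $c$ be large and let $y$ be in the support of $\varphi$. By (15), the function $\beta+\frac c2|\cdot-y|^2$ has minimizers, and they form exactly the set $T^{-1}(y)$. The minimizer is unique wherever the minimum value is differentiable in $y$, hence for almost every $y$.

Let $H$ be the density of the absolutely continuous part of $D\mu$. Almost everywhere, $-H$ is the Alexandrov Hessian of $\beta$, and $-CI\le H\le cI$ on $A_c$. The area formula gives
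$$\int\varphi\,dy=\int_{A_c}\varphi(T(b))\det(I-H/c)\,db .$$
Therefore
$$c\int_{N\setminus A_c}\varphi\,db=\int_{A_c}c\big[\varphi(T(b))\det(I-H/c)-\varphi(b)\big]\,db .$$

For large $c$ the eigenvalues of $H/c$ lie in $[-1,1]$ on $A_c$. The integrand is thus bounded by a constant times $1+|H|$, which is integrable. By Alexandrov's theorem and (15), almost every $b\in N$ belongs to $A_c$ for large $c$. Dominated convergence gives the limit
$$\int\big(-\mu^T\nabla\varphi-\varphi\operatorname{tr}H\big)\,db=\int\varphi\,d(\operatorname{div}\mu)^s .\qquad\square$$

*Remark 5* Let $b$ be random with density $\varphi\in C_c(U)$, and put $c^*(b)=\inf\{c\mid\Delta(c,b)=0\}$. By (14), $c\,\Pr\{c^*(b)>c\}$ converges. If the singular part charges $\{\varphi>0\}$, then $c^*(b)$ is almost surely finite but has infinite mean.

## 6 Conclusions

We have computed the leading term of the duality gap in several situations where no global saddle point exists. For nondegenerate problems, the three hypotheses in the exponential saddle point theorem of Wang and Li correspond to three scales, under the conditions of Theorems 3, 4 and 6:

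- different multipliers give a gap of order $c^{-1}$;
- negative curvature on $K(x)$ gives a gap of order $c^{-2}$;
- loss of separation gives an exponentially small gap.

For the quadratic kernel and a random right-hand side, the gap is governed by the jumps of the optimal value and, under semiconcavity, by those of the multiplier.

Some cases remain open. When $R=0$ for a degenerate problem, we obtain only $\Delta(c)=o(c^{-1})$. In the setting of Theorem 4, when every $Q_x$ is positive semidefinite on $K(x)$ but (B) fails, we obtain only $o(c^{-2})$. The exact mean gap for nonquadratic kernels is also undetermined.
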